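# The Cost of Uniform Pareto Objectives under Full Mapping: Polynomial for Concave Fronts, Exponential for Convex Fronts

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposition methods for multiobjective optimization adapt their weights to spread solutions uniformly over the Pareto front. We ask how many scalarized subproblems this requires, in the worst case, as the number $m$ of objectives grows. The task is to draw one point approximately from the uniform surface distribution. We assume exact Tchebycheff solves and full mapping, meaning that every weight ray meets the front.

Suppose that all tangent hyperplanes of the front have their axis intercepts in $[1/M,1]$, for a fixed $M>1$. For concave fronts, $m$ solves are then necessary and sufficient, up to logarithmic factors. For convex fronts, the answer is $\exp((c(M)+o(1))m)$. We identify $c(M)>0$ exactly, as the value of a variational problem over densities on the half-line. Any algorithm with a smaller exponent misses, on some front, a region holding almost all of the area. For multiobjective linear programs satisfying the same assumptions, there is no polynomial-time sampler unless NP = RP. Concave fronts remain polynomial without any bound on $M$.

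## 1. Introduction

Applications such as fair learning, planning and engineering design require a decision maker to weigh many conflicting objectives. The optimal trade-offs form the Pareto front (PF), and a solver can display only finitely many of them. It is natural to ask that each region of the PF receive a share of the displayed points proportional to its area.

Decomposition methods such as MOEA/D (Zhang & Li, 2007) obtain each point by solving one weighted subproblem. Uniform weights rarely give uniform points. Zhang et al. (2024a) traced this to the nonlinearity of the weight-to-objective function, which they analyzed under a *full mapping* assumption. Their method, UMOEA/D, learns that function and then adjusts the weights.

### 1.1 Challenges for generating uniform objectives efficiently

Existing guarantees fix $m$ and let the population size $N$ grow. For general $m$, the strongest quantitative one we know has an error floor of order $N^{-2/(m-1)}$ (Jiang et al., 2026b). It is informative only when $N$ is exponential in $m$.

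This leaves open whether the exponential cost comes from reconstructing the PF or from uniformity itself. One might also expect convex problems to be the easy case, since each of their subproblems is tractable.

### 1.2 Our contributions

We show that under full mapping this expectation is reversed. A front that bulges away from the ideal point can be sampled without being learned. A front that bulges toward it can hide nearly all of its area.

The results below assume full mapping, and the first two count exact solves. The condition number $M$ is defined in Section 2.

1. **Concave fronts.** For fixed $M>1$, the worst-case number of solves lies between $\Omega(m/\log m)$ and $O(m\log^2 m)$. With no bound on $M$, it is polynomial in $m$ (Theorem 4.2).
2. **Convex fronts.** For fixed $M>1$, it is $\exp((c(M)+o(1))m)$, with $c(M)$ given by (3). We prove the lower bound for all adaptive randomized algorithms, and give a Markov chain on the weights that attains the exponent (Theorem 4.4). This is the main result.
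3. **Explicit problems.** For every rational $M>1$, uniform generation is NP-hard for multiobjective linear programs with condition number $M$ (Theorem 4.9).

## 2. Multiobjective preliminaries

We minimize $f:\mathscr X\to\mathbb R^m_+$, where $m\ge2$ and the ideal reference point is the origin. A vector $y$ dominates $y'$ if $y\le y'$ and $y\ne y'$. The PF $\mathcal T$ consists of the nondominated vectors of $f(\mathscr X)$.

For a weight $\lambda\in\mathbb R_+^m\setminus\{0\}$, the modified Tchebycheff subproblem is
$$\min\{t:\ f(x)\le t\lambda,\ x\in\mathscr X\}.$$
A **solve** returns the objective vector $h(\lambda)$ of a minimizer.

**Assumption 2.1 (Full mapping; Zhang et al., 2024a).** Every ray $\{t\lambda:t>0\}$ meets $\mathcal T$.

The intersection point is unique and equals $h(\lambda)$, because no feasible vector dominates a point of $\mathcal T$. We can therefore write
$$h(\lambda)=\frac{\lambda}{F(\lambda)},\qquad \mathcal T=\{y\ge0:F(y)=1\}.\tag{1}$$
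The **gauge** $F$ is nondecreasing, homogeneous of degree one, and positive away from the origin. One solve is equivalent to one evaluation of $F$.

**Definition 2.2 (Shape and conditioning).** The front is **convex** if $\{F\ge1\}$ is convex, that is, if $F$ is concave. It is **concave** if $\{F\le1\}$ is convex, that is, if $F$ is convex. It is **$M$-conditioned** if
$$\|v\|_1\le F(y+v)-F(y)\le M\|v\|_1\qquad\text{for all }y,v\ge0.\tag{2}$$

Convex problems have convex fronts, while the DTLZ1–4 benchmarks have concave fronts. Condition (2) says that tangent hyperplanes have their axis intercepts in $[1/M,1]$. Every homogeneous $F$ satisfying (2) occurs as a gauge: minimize $y$ over $\{y\in[0,1]^m:F(y)\ge1\}$.

Gauges of concave fronts are Lipschitz even without (2), since subadditivity gives $0\le\partial_iF\le F(e_i)$.

**Definition 2.3 (Sampler).** Let $\mathcal U_F$ be the normalized Hausdorff measure $\mathcal H^{m-1}$ on $\mathcal T$, and let $0<\delta\le1/4$. A **$\delta$-sampler** for a class of fronts is an adaptive randomized algorithm whose output is within total variation distance $\delta$ of $\mathcal U_F$ for every front in the class. It uses exact real arithmetic and sees the front only through solves.

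Let $Q_{\rm cvx}(m,M)$ and $Q_{\rm ccv}(m,M)$ be the least worst-case numbers of solves used by a $1/4$-sampler for $M$-conditioned convex and concave fronts, respectively. By Markov's inequality, a $1/8$-sampler with expected cost $T$ gives $Q\le8T$. The notation $\widetilde O$ hides powers of $\log(mM/\delta)$, or of $\log(m/\delta)$ when there is no $M$.

## 3. Related work

Two lines of research are closest to ours.

### 3.1 Weight adjustment for uniformity

Early methods replace crowded weights heuristically (Qi et al., 2014). Zhang et al. (2024a; 2024b) maximize separation on a learned PF. Asymptotic uniformity of exact maximizers follows from Borodachov et al. (2007). The polar description (1) is also used by Tu et al. (2024).

SURF (Jiang et al., 2026a) has convergence guarantees for two objectives. SURFACE (Jiang et al., 2026b) treats general $m$ under smoothness and full-ray assumptions. Its theorem requires $\Omega(\kappa^{3(m-1)/2})$ weights, where $\kappa$ measures the area distortion of $h$. It produces a mesh with balanced cell areas, whereas we produce random points. We know of no earlier bounds on the dependence on $m$ that uniform sampling of a PF must have.

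### 3.2 High-dimensional sampling

Convex bodies and their boundaries can be sampled in polynomial time (Dyer et al., 1991; Belkin et al., 2006), so polynomial cost for concave fronts is to be expected. Our near-linear bound combines the sampler of Gopi et al. (2022) with a squared-modulus lift, as used by Klartag (2013). Gopi et al. also prove value-query lower bounds in their setting.

Hiding a mode is a standard way to prove lower bounds for distributions that are not log-concave (Ge et al., 2018; He & Zhang, 2025). Those results concern smooth potentials and do not determine the constant in the exponent.

Our constant is built from the function $E_0$ of Gallager (1965). Lemma 4.6 adapts the equality of Rényi capacity and radius (Csiszár, 1995) and the block argument for channels with feedback (Augustin, 1978; Nakiboğlu, 2019). Our chain has an artificial state, as in Brockwell & Kadane (2005). The new steps are the Poincaré inequality of Lemma 4.7, which turns such a coding bound into a mixing bound, and the matching construction of convex fronts.

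## 4. The proposed samplers and their optimality

We first identify the distribution that the weights should follow, and then determine the cost of drawing from it. All proofs are in Appendix A.

### 4.1 The weight distribution that induces uniform objectives

On $\mathbb R_+^m$, define
$$\mu_F(y)=e^{-F(y)}/Z_F,\qquad Z_F=\int e^{-F}.$$
We use the same symbol for a density and its measure.

**Lemma 4.1.** Let $F$ be a Lipschitz gauge.

(a) If $Y$ has density proportional to $\|\nabla F\|_2e^{-F}$, then $Y/F(Y)$ has law $\mathcal U_F$. Under (2), it follows that $\mathcal U_F(A)\le M\mu_F(A)$ for every Borel cone $A$.

(b) Suppose that $F$ is convex or concave, and that known positive numbers $a_i,\beta$ satisfy $\partial_iF\le a_i$ and $\mathbb E_{\mu_F}\|\nabla F\|_2\ge\beta\|a\|_2$. Put $n=\lceil\beta^{-1}\ln(3/\delta)\rceil$. Then $n$ independent draws, each within $\delta/(3n)$ of $\mu_F$, and $n(m+1)$ further solves give a $\delta$-sampler.

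Under (2) we may take $a_i=M$ and $\beta=1/M$. It therefore suffices to sample $\mu_F$.

### 4.2 Concave fronts

Write each weight as $y_i=|z_i|^2$ with $z_i\in\mathbb R^2$. For an $M$-conditioned concave front, this turns $\mu_F$ into a strongly log-concave distribution.

**Theorem 4.2.** Under Assumption 2.1, the following hold.

(a) $M$-conditioned concave fronts have a $\delta$-sampler using $\widetilde O(M^3m)$ solves in expectation.

(b) For fixed $M>1$,
$$\Omega(m/\log m)\le Q_{\rm ccv}(m,M)\le O(m\log^2m).$$

(c) The class of all concave fronts has a $\delta$-sampler using $\widetilde O(m^6)$ solves in expectation.

Part (c) also applies to convex problems if the rays start on the dominated side. Assumption 2.1 is not needed for this.

**Corollary 4.3.** Suppose that $\mathscr Y^+=f(\mathscr X)+\mathbb R^m_+$ is closed and convex, and that an interior point $r$ is given. The uniform distribution on $\partial\mathscr Y^+\cap\{y\le r\}$ can be sampled to accuracy $\delta$ with $\widetilde O(m^6)$ expected solves of $\max\{t:f(x)\le r-t\lambda\}$.

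This surface may contain points that are only weakly efficient. When it does not, it is the part of the PF below $r$.

### 4.3 Convex fronts: the exact exponent

Let $\mathcal P_M$ be the set of probability densities $p=e^{-\phi}$ on $[0,\infty)$ such that $\phi$ is continuous and concave, with slopes in $[1,M]$. For an $M$-conditioned convex front, the conditional density under $\mu_F$ of one coordinate given all the others lies in $\mathcal P_M$. Define
$$c(M)=\sup\left\{-\alpha\ln\int_0^\infty\Big(\sum_j\pi_j\,p_j(t)^\alpha\Big)^{1/\alpha}dt\right\}.\tag{3}$$
The supremum is over $\alpha\in(0,1)$, finitely many $p_j\in\mathcal P_M$, and probability vectors $\pi$.

**Theorem 4.4.** Under Assumption 2.1, for every fixed $M>1$,
$$\lim_{m\to\infty}\frac1m\ln Q_{\rm cvx}(m,M)=c(M).$$
More precisely, for each $\eta>0$ there is $\gamma>0$ such that the following hold for all large $m$.

(a) $M$-conditioned convex fronts have a $\delta$-sampler using $e^{(c(M)+\eta)m}\ln^{O(1)}(1/\delta)$ solves in expectation.

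(b) For every algorithm making at most $e^{(c(M)-\eta)m}$ solves, there are an $M$-conditioned convex front and a set $\mathcal B\subset\mathcal T$ with $\mathcal U_F(\mathcal B)\ge1-e^{-\gamma m}$ that the algorithm misses. Namely, with probability at least $1-e^{-\gamma m}$, every vector returned by a solve has $\ell_1$ distance at least $\gamma$ from $\mathcal B$.

These fronts have $\ell_1$ diameter at most $2$, so the failure in (b) occurs at a constant fraction of their size. It applies to the entire population, however the weights are learned or adjusted.

**Proposition 4.5.** For every $M>1$,
$$0<\frac12\ln\frac{2(1+M)}{(1+\sqrt M)^2}\le c(M)\le\min\left\{\frac{(M-1)^2}{32},\ \ln(2+\ln M)\right\}.$$
Moreover, $c(M)\sim(M-1)^2/32$ as $M\downarrow1$, and $c(M)\sim\ln\ln M$ as $M\to\infty$.

### 4.4 A Markov chain attaining the exponent

Call a density $\nu$ on $\mathbb R_+^m$ **admissible** if $\nu(y)=\prod_kp_k(y_k\mid y_{<k})$ with every $p_k(\cdot\mid y_{<k})\in\mathcal P_M$. A single proposal density, independent of the front, overlaps all of them.

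**Lemma 4.6 (Overlap).** Fix $M>1$ and $\eta>0$. For all large $m$, there is a positive density $\bar q$ such that every admissible $\nu$ satisfies
$$\int\min(\nu,\bar q)\ge\omega,\qquad\text{where }\omega=e^{-(c(M)+\eta)m}.$$

The main observation is that $\mu_F$, restricted to a region that traps single-coordinate updates, is almost admissible. Hence $\bar q$ reaches every such region. The next lemma makes this precise. Here $\operatorname{Var}_k$ denotes conditional variance under $\mu_F$ given all coordinates except the $k$th.

**Lemma 4.7 (Poincaré inequality).** For every $M$-conditioned convex front and every $g\in L^2(\mu_F)$,
$$\omega\int g^2\mu_F\le8\int g^2\min(\mu_F,\bar q)+16m\sum_{k=1}^m\mathbb E_{\mu_F}\operatorname{Var}_k(g).$$

For $\theta>0$, define a chain on $\mathbb R_+^m\cup\{*\}$. At each step it stays put with probability $1/2$. Otherwise it makes one of the following moves, chosen with equal probability.

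- **Update.** At $y$, resample a uniformly chosen coordinate from its conditional law under $\mu_F$. At $*$, stay.
- **Exchange.** At $y$, move to $*$ with probability $\min\{1,\theta\bar q(y)e^{F(y)}\}$. At $*$, draw $y\sim\bar q$ and move there with probability $\min\{1,e^{-F(y)}/(\theta\bar q(y))\}$.

**Algorithm 1.** For $\theta=1,\frac12,\dots,2^{-\lceil m\log_2M\rceil}$ in turn, run $s$ independent copies of the chain from $*$ for $t$ steps each. Return the first final state different from $*$, or an arbitrary weight if there is none. The values of $s$ and $t$ are set in Appendix A.6.

**Remark 4.8 (Populations).** Run any of our samplers independently with summable accuracies $\delta_1,\delta_2,\dots$. By the Borel–Cantelli lemma, the outputs can be coupled to agree eventually with independent draws from $\mathcal U_F$. The population is then almost surely asymptotically uniform in the sense of Zhang et al. (2024a).

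### 4.5 Hardness for linear programs

Theorem 4.4(b) hides information from the algorithm. The difficulty persists when the problem is written down and every solve is a linear program.

**Theorem 4.9.** Fix a rational $M>1$. Consider rational multiobjective linear programs that are promised to satisfy Assumption 2.1 and (2). Suppose that a randomized polynomial-time algorithm returns a vector $\hat y$ that can be coupled with $Y\sim\mathcal U_F$ so that
$$\Pr\big(\|\hat y-Y\|_1\le1/(2Mm)\big)\ge3/4.$$
Then NP = RP.

## 5. Conclusions and future directions

Under full mapping and fixed conditioning, the direction in which the PF bulges decides the worst-case cost of uniformity. One direction costs nearly linearly many solves. The other costs exponentially many, at rate $c(M)$.

The results are asymptotic in $m$, and we report no experiments. Since $c(2)\le1/32$, the barrier need not be visible on small, well-conditioned problems. Our samplers control the distribution of the points, but not their minimum separation. Inexact solves, and the exact exponent for fronts of mixed curvature, remain open.

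## Broader Impact

This work is theoretical. It shows that, with many objectives, a set of exactly Pareto-optimal solutions can omit almost all available trade-offs. This matters when such a set informs a decision.

## A. Missing proofs

Throughout, $c=c(M)$ and $b=(M+1)/2$.

### A.1 Proof of Lemma 4.1

**(a)** For bounded Borel $\varphi$, the coarea formula and homogeneity give
$$\int\varphi\big(y/F(y)\big)\,\|\nabla F\|_2\,e^{-F}dy=\int_0^\infty t^{m-1}e^{-t}dt\int_{\mathcal T}\varphi\,d\mathcal H^{m-1}.$$
The bound for cones follows from $\sqrt m\le\|\nabla F\|_2\le M\sqrt m$.

**(b)** An ideal trial draws $Y\sim\mu_F$ and accepts $Y/F(Y)$ with probability $\|\nabla F(Y)\|_2/\|a\|_2$. By (a), an accepted point is uniform. All $n$ trials fail with probability at most $\delta/3$.

Replace $\partial_iF$ by $D_iF=(F(\cdot+\xi e_i)-F)/\xi\in[0,a_i]$. On each line in direction $e_i$, the derivative is monotone with values in $[0,a_i]$. Hence
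$$\int_0^\infty|D_iF-\partial_iF|\,dy_i\le\int_0^\infty|\partial_iF(y+\xi e_i)-\partial_iF(y)|\,dy_i\le\xi a_i.$$
The maximum of $e^{-F}$ on this line is
$$e^{-F(y_{-i},0)}=\int_0^\infty\partial_iF\,e^{-F}dy_i\le a_i\int_0^\infty e^{-F}dy_i.\tag{4}$$
Thus $\mathbb E_{\mu_F}|D_iF-\partial_iF|\le\xi a_i^2$, and the replacement changes the outcome of a trial with probability at most $\xi\|a\|_2$. Take $\xi=\delta/(3n\|a\|_2)$, so that the total change is at most $\delta/3$. The inexact draws add at most another $\delta/3$. ∎

We also record a consequence of polar coordinates. Under $\mu_F$, the direction $Y/\|Y\|_1$ has density proportional to $F^{-m}$ on the simplex, and $F(Y)$ is an independent $\mathrm{Gamma}(m,1)$ variable.

### A.2 Proof of Theorem 4.2 and Corollary 4.3

We use the following special case of the sampling theorem of Gopi et al. (2022).

> Let $V$ be convex and $L$-Lipschitz on a ball centered at $0\in\mathbb R^d$, with $L\ge2$ and minimum at $0$. The density proportional to $e^{-V(z)-\|z\|_2^2}$ on the ball can be sampled to total variation accuracy $\delta$ with $O(L^2\log^2(Ld/\delta))$ expected evaluations of $V$.

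**(a)** For $z\in(\mathbb R^2)^m$, put $y(z)=(|z_i|^2)_i$. This map sends Lebesgue measure to a multiple of Lebesgue measure. It therefore suffices to sample the density proportional to
$$e^{-F(y(z))}=e^{-V(z)-\|z\|_2^2},\qquad V(z)=F(y(z))-\|y(z)\|_1.$$
By (2), the convex function $F-\|\cdot\|_1$ is nondecreasing on the orthant. Hence $V$ is convex and minimized at $0$. On the ball of radius $R$,
$$|V(z)-V(z')|\le M\|y(z)-y(z')\|_1\le2MR\|z-z'\|_2.$$
Since $\|z\|_2^2\le F(y(z))$ and the latter has law $\mathrm{Gamma}(m,1)$, the mass outside the ball is at most $2^me^{-R^2/2}$.

Take $R^2=2m+2\ln(2/\delta)$. The cited theorem, with accuracy $\delta/2$, samples $\mu_F$ to accuracy $\delta$ with
$$O\big(M^2(m+\log(1/\delta))\log^2(Mm/\delta)\big)$$
expected solves. Lemma 4.1(b) now gives (a), and also the upper bound in (b).

**(b)** Let $g\sim\mathcal N(0,I_m)$, $s=(M-1)/(4\sqrt{\ln m})$, $w=b\mathbf 1+sg$ and $F=\langle w,\cdot\rangle$. With probability $1-o(1)$ we have $w\in[1,M]^m$, so that $F$ is in the class.

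On this event, a uniform point $Y$ is proportional to $(E_i/w_i)_i$, where the $E_i$ are independent standard exponentials. Since $1/w_i=1/b-sg_i/(bw_i)$,
$$\sum_i\frac{g_iE_i}{w_i}\le\frac1b\sum_ig_iE_i-\frac{s}{M^2}\sum_ig_i^2E_i,\qquad\sum_i\frac{E_i^2}{w_i^2}\le\sum_iE_i^2.$$
In probability, the three sums on the right are $O(\sqrt m)$, $(1+o(1))m$ and $(2+o(1))m$. Hence, with probability $1-o(1)$,
$$\langle g,Y\rangle^2/\|Y\|_2^2\ge s^2m/(4M^4).\tag{5}$$
The output of a $1/4$-sampler must satisfy (5) with probability at least $3/4-o(1)$.

Suppose that the sampler makes at most $T$ queries. Answer them by $\langle w,\lambda\rangle$ for every $w$, extending its behavior arbitrarily outside the class. Apply Gram–Schmidt to its queries followed by its output. Each new unit vector is determined by the coins and by the coordinates of $g$ along earlier vectors, so the new coordinate is standard normal.

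The projection of $g$ onto the resulting span thus has expected squared norm at most $T+1$. This squared norm bounds the left side of (5) at the output. Markov's inequality gives $T=\Omega(m/\log m)$.

**(c)** Query $a_i=F(e_i)$ and put $G(x)=F(x_1/a_1,\dots,x_m/a_m)$. Then $0\le\partial_iG\le1$ and $G(x)\ge\|x\|_\infty\ge\|x\|_1/m$.

The convex gauge $H=m^2G+\|\cdot\|_1$ is $(m^2+1)$-conditioned and satisfies $1\le H/(m^2G)\le1+1/m$. By the proof of (a), a draw from $\mu_H$ costs $\widetilde O(m^5)$ solves. Accept its direction with probability
$$e^{-1}\big(H/(m^2G)\big)^m\in[1/e,1].$$
The accepted direction has density proportional to $G^{-m}$. Giving $G$ an independent $\mathrm{Gamma}(m,1)$ value and undoing the scaling yields a draw from $\mu_F$. Logarithmically many trials suffice for the required accuracy.

It remains to bound $\beta$. Let $K=\{G\le1\}$, and let $K_i$ be its section at $x_i=0$. Then $K\subset K_i\times[0,1]$. The identity in (4) gives
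$$\mathbb E_{\mu_G}\partial_iG=\frac{(m-1)!\operatorname{vol}_{m-1}K_i}{m!\operatorname{vol}_mK}\ge\frac1m.$$
Therefore $\mathbb E\|\nabla F\|_2\ge\|\mathbb E\nabla F\|_2\ge\|a\|_2/m$. Apply Lemma 4.1(b) with $\beta=1/m$. ∎

For Corollary 4.3, the set $(r-\mathscr Y^+)\cap\mathbb R_+^m$ is compact, convex and downward closed in the orthant, and has nonempty interior. Its gauge $F$ is convex and nondecreasing, and the stated subproblem has value $1/F(\lambda)$. Since $r$ is interior, $r-\{F=1\}$ is the stated surface. The proof of (c) applies unchanged. ∎

### A.3 Properties of $\mathcal P_M$ and proof of Proposition 4.5

The slope condition reads $e^{-Ms}p(t)\le p(t+s)\le e^{-s}p(t)$. It has three consequences.

- **(P1)** We have $1\le p(0)\le M$, and so $e^{-Mt}\le p(t)\le Me^{-t}$.
- **(P2)** We have $\int_t^\infty p\le p(t)$. Thus $p$ is the image of the standard exponential law under an increasing $1$-Lipschitz map fixing $0$, namely the inverse of $t\mapsto-\ln\int_t^\infty p$.
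- **(P3)** The class is closed under mixtures, normalized geometric means, and normalized power means $(\sum_j\pi_jp_j^\alpha)^{1/\alpha}$. These operations preserve the slope condition, and Hölder's inequality shows that they preserve log-convexity.

Write $u=\sum_j\pi_jp_j^\alpha$, so that the expression in (3) is $-\ln\|u\|_{1/\alpha}$. For any density $q$, Hölder's inequality gives
$$\|u\|_{1/\alpha}\ge\int uq^{1-\alpha}\ge\inf_{p\in\mathcal P_M}\int p^\alpha q^{1-\alpha}.\tag{6}$$

*Upper bounds.* Take $q(t)=be^{-bt}$ and let $\psi(\alpha)=\ln\int p^\alpha q^{1-\alpha}$. Then $\psi(0)=\psi(1)=0$. Also, $\psi''$ is the variance of the $(M-1)/2$-Lipschitz function $\ln(p/q)$ under a member of $\mathcal P_M$. By (P2), $\psi''\le(M-1)^2/4$. Hence $-\psi\le(M-1)^2/32$, and (6) gives the first bound.

Every $p\in\mathcal P_M$ is at most $\min(M,1/t)$ on $[0,1]$ and at most $e^{1-t}$ afterwards. This envelope has integral $2+\ln M$. Taking its normalization as $q$ in (6) gives the second bound.

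*Lower bounds.* The displayed lower bound is the value of (3) at $\alpha=1/2$, with equal weights on the exponential densities of rates $1$ and $M$. It is asymptotic to $(M-1)^2/32$ as $M\downarrow1$.

For large $M$, fix $\alpha$ and put equal weights on the $J=\lfloor\ln M\rfloor+1$ exponential densities of rates $1,e,\dots,e^{J-1}$. The sum $\sum_{j\in\mathbb Z}(e^jt\,e^{-e^jt})^\alpha$ is bounded by a constant $C_\alpha$ independent of $t$. Hence $u\le C_\alpha J^{-1}t^{-\alpha}$, and
$$\int u^{1/\alpha}\le(C_\alpha/J)^{1/\alpha-1}\int u\,t^{\alpha-1}dt=(C_\alpha/J)^{1/\alpha-1}\,\Gamma(\alpha)\alpha^{-\alpha}.$$
Thus $c\ge(1-\alpha)\ln J-O_\alpha(1)$. Let $M\to\infty$ and then $\alpha\to0$. ∎

### A.4 Proof of Lemma 4.6

**Step 1: a center for each $\alpha$.** We claim that for every $\alpha\in[0,1]$ there is $q\in\mathcal P_M$ with
$$\int p^\alpha q^{1-\alpha}\ge e^{-c}\qquad\text{for all }p\in\mathcal P_M.\tag{7}$$
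For $\alpha\in\{0,1\}$, any $q$ works. Otherwise, consider the closed convex hull of $\{p^\alpha:p\in\mathcal P_M\}$ in $L^{1/\alpha}$. It is compact by (P1) and the Arzelà–Ascoli theorem. Let $u$ be an element of least norm. By (3), $\|u\|_{1/\alpha}\ge e^{-c}$.

The density $q=u^{1/\alpha}/\int u^{1/\alpha}$ lies in $\mathcal P_M$, by (P3) and passage to a locally uniform limit. First-order optimality gives $\int(p^\alpha-u)u^{1/\alpha-1}\ge0$. Equivalently, $\int p^\alpha q^{1-\alpha}\ge\|u\|_{1/\alpha}$, which proves (7).

**Step 2: the proposal.** Fix positive integers $S$ and $\ell$. For $0\le j\le S$, let $q_j$ be a center for $\alpha_j=j/S$. Split the coordinates into $k=\lceil m/\ell\rceil$ consecutive blocks $I$ of length at most $\ell$. Set
$$\bar q(y)=\prod_I\Big(\frac1{S+1}\sum_{j=0}^S\prod_{i\in I}q_j(y_i)\Big).$$

**Step 3: one block.** Let $\nu=\prod_ip_i$ be admissible. Fix a block $I$ of length $n$ and the values of all earlier coordinates. Let $\nu_I=\prod_{i\in I}p_i$ be the conditional density of the block.

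Let $R_j$ be the block density whose successive conditionals $r_i$ are the normalizations of $p_i^{\alpha_j}q_j^{1-\alpha_j}$. They lie in $\mathcal P_M$. By (7), pointwise,
$$\alpha_j\ln(r_i/p_i)+(1-\alpha_j)\ln(r_i/q_j)\le c.$$
Put $A_j=\mathrm{KL}(R_j\|\nu_I)$ and $B_j=\mathrm{KL}(R_j\|q_j^{\otimes n})$. Then
$$\alpha_jA_j+(1-\alpha_j)B_j\le cn,\qquad B_0=A_S=0.$$
By (P1), each of these log-ratios is at most $\ln M+(M-1)y_i$ in absolute value. By (P2), it follows that $0\le A_j,B_j\le2Mn$. The block log-ratios also have second moments under $R_j$ bounded in terms of $M$ and $\ell$.

Take the least $j\ge0$ with $A_{j+1}\le B_{j+1}$. Then $A_j\ge B_j$. We can therefore choose a random $J\in\{j,j+1\}$ with $\mathbb EA_J=\mathbb EB_J$. Since $|\alpha_J-\alpha_j|\le1/S$, this common value equals
$$\mathbb E\big[\alpha_jA_J+(1-\alpha_j)B_J\big]\le(c+2M/S)n.\tag{8}$$

**Step 4: all blocks.** Generate the blocks in order. For each block, choose $J$ as in Step 3 and then draw the block from $R_J$. Write $\mathbf J$ for the sequence of indices and $Y$ for the resulting point. For a fixed sequence $\mathbf j$, write $R_{\mathbf j}$ and $q_{\mathbf j}$ for the products of the corresponding block densities.

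Both $\ln(R_{\mathbf J}/\nu)(Y)$ and $\ln(R_{\mathbf J}/q_{\mathbf J})(Y)$ are sums over blocks. Their conditional means are bounded by (8), and their martingale parts have variance $O_{M,\ell}(m)$. By Chebyshev's inequality, for large $m$, both are at most $\Lambda=(c+3M/S)m$ with probability at least $1/2$.

The joint density of $(\mathbf J,Y)$ at $(\mathbf j,y)$ is at most $R_{\mathbf j}(y)$. On the event just described, it is therefore at most
$$e^\Lambda\min(\nu,q_{\mathbf j})\le e^\Lambda(S+1)^k\min(\nu,\bar q).$$
Summing over $\mathbf j$ and integrating gives
$$\int\min(\nu,\bar q)\ge\tfrac12e^{-\Lambda}(S+1)^{-2k}.$$
Choose $S$ with $3M/S\le\eta/3$, and then $\ell$ with $2\ln(S+1)/\ell\le\eta/3$. ∎

### A.5 Proof of Lemma 4.7

Write $\mu=\mu_F$ and normalize $\|g\|_{L^2(\mu)}=1$. Put
$$I=\int g^2\min(\mu,\bar q),\qquad V=\sum_k\mathbb E_\mu\operatorname{Var}_k(g).$$

**Step 1: truncation.** The function $(|g|-\frac12)_+$ has norm at least $1/2$. Let $u$ be its normalization in $L^2(\mu)$, and let $\nu=u^2\mu$. Since $u$ is a $2$-Lipschitz function of $g$, we have $\operatorname{Var}_k(u)\le4\operatorname{Var}_k(g)$.

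Wherever $u>0$, both $u^2$ and $1$ are at most $4g^2$. Hence
$$\int\min(\nu,\bar q)\le4I.\tag{9}$$

**Step 2: resampling one coordinate.** Let $d(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$ be the Hellinger distance. Let $\mathbb E_k$ denote conditional expectation under $\mu$ given $y_{-k}$. Resampling the $k$th coordinate of $\nu$ gives
$$\nu^{(k)}(y)=\nu(y_{-k})\,\mu(y_k\mid y_{-k})=(\mathbb E_ku^2)\,\mu(y).$$
Since $\sqrt{\mathbb E_ku^2}\ge\mathbb E_ku\ge0$,
$$d(\nu,\nu^{(k)})^2=2\,\mathbb E_\mu\Big[\mathbb E_ku^2-\mathbb E_ku\sqrt{\mathbb E_ku^2}\Big]\le2\,\mathbb E_\mu\operatorname{Var}_k(u).$$

**Step 3: a nearby admissible density.** Let $p_k(\cdot\mid y_{<k})$ be the conditional density of $y_k$ given $y_{<k}$ under $\nu^{(k)}$. It is a mixture of the densities $\mu(\cdot\mid y_{-k})$, so it lies in $\mathcal P_M$. Where the conditioning density vanishes, use $e^{-t}$. Then $\tilde\nu=\prod_kp_k$ is admissible.

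Consider the hybrids $H_k=\nu(y_{\le k})\prod_{i>k}p_i$, so that $H_m=\nu$ and $H_0=\tilde\nu$. The laws $\nu$ and $\nu^{(k)}$ have the same marginal on $y_{<k}$. Hence
$$H_{k-1}=\nu^{(k)}(y_{\le k})\prod_{i>k}p_i.$$
Appending the same conditional densities preserves $d$, and taking marginals does not increase it. Thus $d(H_k,H_{k-1})\le d(\nu,\nu^{(k)})$. The triangle and Cauchy–Schwarz inequalities give
$$d(\nu,\tilde\nu)\le\sqrt{8mV}.$$

**Step 4: conclusion.** Pointwise,
$$\sqrt{\min(\tilde\nu,\bar q)}\le\sqrt{\min(\nu,\bar q)}+|\sqrt\nu-\sqrt{\tilde\nu}|.$$
Take $L^2$ norms and use Lemma 4.6 and (9). This gives $\sqrt\omega\le2\sqrt I+\sqrt{8mV}$, and so $\omega\le8I+16mV$. ∎

### A.6 Proof of Theorem 4.4(a)

**Cost of a step.** An exchange uses one solve. For an update, propose a standard exponential $x$ and accept it with probability
$$\exp\big(x+F(y_{-k},0)-F(y_{-k},x)\big),$$
repeating until acceptance. By (2), this is a valid rejection sampler for the conditional law, and each proposal is accepted with probability at least $1/M$. A step thus costs at most $M+1$ solves in expectation.

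**Spectral gap.** Write $Z=Z_F$. The chain is reversible for the law $\Pi$ that has mass $\theta/(\theta+Z)$ at $*$ and density $e^{-F}/(\theta+Z)$ elsewhere. Subtract a constant so that $g(*)=0$. The Dirichlet form is then
$$\mathcal E(g)=\frac{Z}{4(\theta+Z)}\left[\frac1m\sum_k\mathbb E_{\mu_F}\operatorname{Var}_k(g)+\int g^2\min\Big(\mu_F,\frac\theta Z\bar q\Big)\right].$$
If $\theta\ge Z$, Lemma 4.7 gives
$$\mathcal E(g)\ge\frac{\omega}{64m^2}\int g^2d\Pi\ge\frac{\omega}{64m^2}\operatorname{Var}_\Pi(g).$$
The chain is lazy, and its initial $\chi^2$ divergence from $\Pi$ is $Z/\theta\le1$. After $t$ steps, its total variation distance from $\Pi$ is therefore at most $\exp(-\omega t/(64m^2))$.

**The unknown normalization.** By (2), $M^{-m}\le Z\le1$. So one of the listed values of $\theta$ lies in $[Z,2Z]$. At that value, a stationary draw differs from $*$ with probability at least $1/3$. At every $\theta$, a stationary draw conditioned to differ from $*$ has law $\mu_F$.

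Take $s=\lceil3\ln(2/\delta)\rceil$. Let $n=s(\lceil m\log_2M\rceil+1)$ be the total number of runs, and take $t=\lceil64m^2\omega^{-1}\ln(2n/\delta)\rceil$.

Except with probability $\delta/2$, all runs with $\theta\ge Z$ agree with independent stationary draws. Except with probability $\delta/2$, one of those draws differs from $*$. Hence Algorithm 1 samples $\mu_F$ to accuracy $\delta$.

Now apply Lemma 4.1(b). Using $\eta/2$ in Lemma 4.6 absorbs the polynomial factors in $m$. ∎

### A.7 Proof of Theorem 4.4(b)

We may assume $\eta<c$. Put $\epsilon=\eta/3$. Choose $\alpha$, $\pi$ and $p_j=e^{-\phi_j}$ so that $u=\sum_j\pi_jp_j^\alpha$ satisfies $\|u\|_{1/\alpha}\le e^{-(c-\epsilon)}$.

**Step 1: the hidden fronts.** Draw $\sigma\sim\pi^{\otimes m}$ and set $\Phi_\sigma(y)=\sum_i\phi_{\sigma_i}(y_i)$. This function is concave but need not be homogeneous. Its tangent plane at $y$ has constant term
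$$\kappa_\sigma(y)=\sum_i\big(\phi_{\sigma_i}(y_i)-y_i\phi'_{\sigma_i}(y_i)\big).$$
If $\sigma$ is drawn as above and then $y\sim e^{-\Phi_\sigma}$, this is a sum of independent, identically distributed terms with finite variance. Let $t_0$ be its mean plus $m^{2/3}$. With probability $1-o(1)$,
$$t_0-2m^{2/3}\le\kappa_\sigma(y)\le t_0.\tag{10}$$
Let $\Sigma$ be the set of $\sigma$ for which (10) has conditional probability at least $1/2$. For large $m$, $\Pr(\Sigma)\ge1/2$. From now on, $\sigma$ is conditioned to lie in $\Sigma$. Define
$$F_\sigma(y)=\min\big\{\langle w,y\rangle:\ w\in[1,M]^m,\ \Phi_\sigma(x)\le t_0+\langle w,x\rangle\text{ for all }x\ge0\big\}.$$
When (10) holds, the vector $w=\nabla\Phi_\sigma(y)$ is feasible by concavity, so $F_\sigma(y)\le\Phi_\sigma(y)-t_0+2m^{2/3}$. In particular, the feasible set is nonempty. Thus $F_\sigma$ is homogeneous and concave, satisfies (2), and obeys
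$$F_\sigma\ge\Phi_\sigma-t_0,\qquad Z_{F_\sigma}\ge\tfrac12e^{t_0-2m^{2/3}}.\tag{11}$$

**Step 2: a common decoy.** Let $\tau=2e^{-(c-2\epsilon)m}$, which is less than $1$ for large $m$. Define
$$F_0(y)=\min\big\{\mathbb E[F_\sigma(y)\mid\sigma\in E]:\ E\subset\Sigma,\ \Pr(E)\ge\tau\big\}.$$
This is a finite minimum of averages. It is therefore also homogeneous and concave, and satisfies (2). For every $y$,
$$\Pr\big(F_\sigma(y)<F_0(y)\big)<\tau,\tag{12}$$
since otherwise this event could serve as $E$.

Jensen's inequality, followed by (11) and $\pi^{\otimes m}(\Sigma)\ge1/2$, gives
$$e^{-\alpha F_0(y)}\le\tau^{-1}\,\mathbb Ee^{-\alpha F_\sigma(y)}\le2\tau^{-1}e^{\alpha t_0}\prod_iu(y_i).$$
Raise this to the power $1/\alpha$ and integrate:
$$Z_{F_0}\le e^{t_0}\big(2\tau^{-1}\|u\|_{1/\alpha}^m\big)^{1/\alpha}\le e^{t_0-\epsilon m}.\tag{13}$$

**Step 3: where the area lies.** The hard instance is $F=\min(F_0,F_\sigma)$, the gauge of an $M$-conditioned convex front. Let
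$$A=\{F_\sigma<e^{-\epsilon/2}F_0\},\qquad\mathcal B=A\cap\mathcal T.$$
Outside the cone $A$ we have $F\ge e^{-\epsilon/2}F_0$. Homogeneity gives $\int_{A^c}e^{-F}\le e^{\epsilon m/2}Z_{F_0}$. Also $Z_F\ge Z_{F_\sigma}$. By Lemma 4.1(a), (11) and (13),
$$\mathcal U_F(\mathcal T\setminus\mathcal B)\le2M\exp\big(-\epsilon m/2+2m^{2/3}\big).$$

**Step 4: what the algorithm sees.** Run the algorithm on $F_0$. Its at most $e^{(c-3\epsilon)m}$ queries are independent of $\sigma$. By (12), with probability at least $1-2e^{-\epsilon m}$, all of them satisfy $F_\sigma\ge F_0$. In that case its run on $F$ is identical. By averaging, the same probability bound holds for some fixed $\sigma\in\Sigma$.

On this event, $F_0-F_\sigma\le0$ at every returned vector. On $\mathcal B$ we have $F_\sigma=1$ and $F_0-F_\sigma>\epsilon/2$. By (2), this difference is $M$-Lipschitz in $\ell_1$. Every returned vector is therefore at distance at least $\epsilon/(2M)$ from $\mathcal B$. This proves (b) with $\gamma=\epsilon/(3M)$.

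Finally, give a sampler one extra query along the ray of its output. If the output lies on $\mathcal T$, that solve returns it. Hence (b) implies $Q_{\rm cvx}(m,M)+1>e^{(c-\eta)m}$. Together with (a), this proves the limit. ∎

### A.8 Proof of Theorem 4.9

We reduce from unweighted MAX-CUT, which is NP-hard (Garey et al., 1976). Take a graph with $n$ vertices and a nonempty edge set $E$. For each edge $uv$, create $k$ pairs of objectives, so that $m=2k|E|$.

For $\sigma\in\{\pm1\}^n$, define $w^\sigma\in[1,M]^m$ by giving each such pair the coordinates
$$b\pm\frac{M-1}{4}(\sigma_u-\sigma_v).$$
Then $\langle w^\sigma,y\rangle=b\sum_iy_i+\sum_v\sigma_v\ell_v(y)$ for explicit rational linear forms $\ell_v$. Hence
$$F(y):=\min_\sigma\langle w^\sigma,y\rangle=b\sum_iy_i-\sum_v|\ell_v(y)|.$$
This function satisfies (2). It is the gauge of the linear program that minimizes the vector $y$ subject to
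$$0\le y\le\mathbf 1,\qquad-t_v\le\ell_v(y)\le t_v,\qquad b\sum_iy_i-\sum_vt_v\ge1.$$

The two coordinates of a pair have product $M$ if the edge is cut, and $b^2$ otherwise. With $\rho=b^2/M>1$,
$$Z_\sigma:=\int e^{-\langle w^\sigma,y\rangle}dy=b^{-m}\rho^{k\operatorname{cut}(\sigma)},\qquad Z_F\ge\max_\sigma Z_\sigma.$$
Consider the cone $A_\sigma=\{y:\langle w^\sigma,y\rangle\le(1+1/m)F(y)\}$. By homogeneity, $\int_{A_\sigma}e^{-F}\le(1+1/m)^mZ_\sigma\le eZ_\sigma$.

By Lemma 4.1(a), the union of the cones $A_\sigma$ over all nonmaximum cuts has $\mathcal U_F$-measure at most $eM2^n\rho^{-k}$. This is at most $1/12$ for some $k=O_M(n)$, so the program has polynomial size.

Given $\hat y$, read off a minimizer $\hat\sigma$ of $\langle w^\sigma,\hat y\rangle$ from the signs of the $\ell_v(\hat y)$. If $\|\hat y-Y\|_1\le1/(2Mm)$, then
$$\langle w^{\hat\sigma},Y\rangle\le F(Y)+2M\|\hat y-Y\|_1\le1+1/m.$$
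Since $F(Y)=1$, this means $Y\in A_{\hat\sigma}$. Thus $\hat\sigma$ is a maximum cut with probability at least $3/4-1/12=2/3$. Its size can be checked, so MAX-CUT lies in RP and NP = RP. ∎
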